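# Dimension-Free Posterior Sampling by Noisy Conditional MMD Flows on Patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional flows of the maximum mean discrepancy (MMD) with negative distance kernel are used to sample posteriors of large images from few training pairs, although their error bounds degenerate with the dimension. We analyze a noisy conditional flow that compares only patch distributions and uses a single training pair. For stationary ergodic models, its Wasserstein error per pixel comes within a factor two of that of the best convolutional generator, up to any tolerance, after a number of steps independent of the image size. The factor two is sharp, and the flow never beats the best convolutional generator. Hence the flow is consistent if and only if convolutional generators can approximate the posterior at all. For Markov posteriors satisfying a Dobrushin–Shlosman condition, we prove exponential convergence in Kullback–Leibler divergence per pixel, at a rate independent of the image size.

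## 1 Introduction

In Bayesian imaging, an unknown image $X$ and its observation $Y$ are random variables, and the uncertainty of a reconstruction is described by the posterior $P_{X|Y=y}$. Often neither the prior nor the noise model is known, so a sampler has to be built from examples of $(X,Y)$.

Hagemann et al. (2024) proposed to do this with a gradient flow of the MMD with kernel $K(a,a')=-\|a-a'\|$, in which the observations stay frozen. They bound the posterior error by the MMD of the joint distributions raised to the power $1/(4(D+1))$, where $D$ is the dimension of $(X,Y)$. This bound assumes that the generated conditional densities are Hölder continuous in $y$, and convergence of the flow is only observed numerically. Nevertheless, their method works with 400 training images of $362^2$ pixels. In these experiments they compare only patches, following Du et al. (2023), and their theory does not cover this step.

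This raises two questions. When does matching patches produce the posterior of the whole image? And how does the running time depend on the image size? We answer both for a flow that differs from theirs in two respects: patches from all positions are pooled, and reflected Brownian noise is added at a temperature proportional to the current MMD.

**Contributions.**

- We characterize the stationary ergodic models for which the flow is a consistent posterior sampler in a time independent of the image size (Theorem 3). If $e_*$ is the smallest error attainable by convolutional generators, then the limiting error of the flow lies between $e_*$ and $2e_*$. No smoothness, Markov or mixing assumption is made.
- We show that the sliced Euler scheme has the same guarantee, with numbers of steps and projections independent of the number $d$ of pixels (Proposition 4). At fixed accuracy, a sample costs $O(d\log d)$ operations.
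- For Markov posteriors with spatial mixing, we bound the Kullback–Leibler (KL) divergence per pixel by $C(e^{-t/C}+d^{-1/4}+\Delta)$, where $\Delta$ is the sampling error of the patch distribution (Theorem 5). Mixing is required only of the true posterior. The potentials that the flow passes through may be strongly coupled.

**Related work.** For unconditional MMD flows with this type of kernel, Chizat et al. (2026) prove local convergence on the torus, and Rosenzweig et al. (2026) prove convergence under additional hypotheses. Convergence of joint distributions does not imply convergence of posteriors. Martino et al. (2026) study this gap for minimizers of a joint MMD, and their bound for such minimizers suffers from the curse of dimensionality in the observation. Gottwald et al. (2025) obtain dimension-independent bounds for localized diffusion models. They assume a strongly log-concave target and analyze a minimizer of the training loss.

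Matching local statistics is classical in texture synthesis, where the equilibrium laws are understood through the equivalence of ensembles (Wu et al., 2000; Bruna & Mallat, 2018). Sampling schemes are studied by De Bortoli et al. (2021) and Lempereur et al. (2026). The latter are motivated by the exponential slowdown of Langevin dynamics in high dimension. To our knowledge, these works contain neither a characterization of the laws that can be reached nor an exponential rate independent of the image size.

Our proofs use several known ideas. Proposition 1 combines the free energy method of Holley (1971) with the convexity argument of Chen et al. (2022) for mean-field Langevin dynamics. Theorem 2 is a robust finite-volume form of the fact that Bernoulli processes are finitely determined (Ornstein, 1974), in the relative setting of Thouvenot (1975) and Kieffer (1984). Ornstein & Weiss (1990) showed that such processes can be estimated from block frequencies. The duality between an unsquared norm penalty and a ball of potentials appears in Altun & Smola (2006). For a fixed and known potential, spatial mixing implies fast relaxation (Stroock & Zegarliński, 1992). Our Lemma 8 is a version of this result, proved along the lines of Dobrushin & Shlosman (1985) and Marton (2019).

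**Outline of the paper.** Section 2 defines the flow. Section 3 relates patch distributions to posteriors and states the main theorems. Section 4 gives examples and Section 5 concludes. The proofs are in the appendix.

## 2 Patch MMD and Noisy Conditional Flows

The MMD with negative distance kernel is the metric given by
$$\mathcal D_K^2(\mu,\nu)=-\frac12\iint\|a-a'\|\,d(\mu-\nu)(a)\,d(\mu-\nu)(a').$$
On a compact set it metrizes weak convergence. Put $\operatorname{sgn}(a)=a/\|a\|$ and $\operatorname{sgn}(0)=0$. Let $\xi$ be uniform on the unit sphere, and let $F_{\mu,\xi}$ be the distribution function of $\langle\xi,\cdot\rangle$ under $\mu$. With a constant $c$ depending only on the dimension,
$$\operatorname{sgn}(a)=c\,\mathbb E_\xi\big[\xi\operatorname{sgn}\langle\xi,a\rangle\big],\qquad \mathcal D_K^2(\mu,\nu)=c\,\mathbb E_\xi\int_{\mathbb R}(F_{\mu,\xi}-F_{\nu,\xi})^2, \tag{1}$$
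see Hertrich et al. (2024).

Let $V=\{1,\dots,L\}^2$ and $d=L^2$. An image is a point $x\in[0,1]^V$, and an observation is a point $y\in([0,1]^n)^V$ with a fixed number $n$ of channels. A *patch* $w$ is an $s\times s$ square in $V$, where $2\le s\le L/2$. There are $M=(L-s+1)^2\ge d/4$ patches. The *patch distribution* of $(x,y)$ is
$$\mu_{x,y}=\frac1M\sum_w\delta_{a_w},\qquad a_w=(x_w,y_w)\in\Omega_s:=[0,1]^{(1+n)s^2}.$$
We are given a training pair $(p,q)$, with patch distribution $\nu=\mu_{p,q}$, and a new observation $y$. For $\beta>0$ and $\sigma\in(0,1]$, define
$$U(x)=\beta M\sqrt{\mathcal D_K^2(\mu_{x,y},\nu)+\sigma^2}.$$
This function is Lipschitz. Its negative gradient equals almost everywhere the bounded vector field
$$b_v(x)=\frac{\beta}{2\sqrt{\mathcal D_K^2(\mu_{x,y},\nu)+\sigma^2}}\sum_{w\ni v}\Big[\int\operatorname{sgn}(a_w-a)\,d(\mu_{x,y}-\nu)(a)\Big]_v, \tag{2}$$
where $[\cdot]_v$ is the coordinate belonging to $x_v$.

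We write $\lambda$ for the uniform distribution on a unit cube of any dimension. The *noisy conditional patch MMD flow* is
$$du=b(u)\,dt+\sqrt2\,dW,\qquad u(0)\sim\lambda, \tag{3}$$
where $W$ is a Brownian motion and each pixel is reflected at $0$ and $1$. Both $W$ and $u(0)$ are independent of the data. Up to a time change, this is the gradient flow of $M\mathcal D_K^2$ with $y$ frozen, at temperature $2\beta^{-1}(\mathcal D_K^2+\sigma^2)^{1/2}$. By Girsanov's theorem, (3) has a weak solution, unique in law. We denote the law of $u(t)$, given $y$ and $(p,q)$, by $m_t$.

Put $H(m)=\mathrm{KL}(m\|\lambda)$. The free energy $\mathcal F(m)=H(m)+\int U\,dm$ is minimized by $\pi\propto e^{-U}\lambda$, and $\mathcal F(m)-\mathcal F(\pi)=\mathrm{KL}(m\|\pi)$. We start with an auxiliary estimate, proved in Appendix A.

**Proposition 1.** *There is a constant $C=C(s,\beta)$ such that, for all data, all $L$ and all $t\ge2$,*
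$$\mathrm{KL}(m_t\|\pi)\le Cd\,\big((\log t)^{-1/2}+(M\sigma)^{-1/3}\big).$$

## 3 Patch MMD Flows for Posterior Sampling

We measure errors by the Wasserstein distance per pixel,
$$\overline{\mathcal W}(m,m')=\inf\big\{d^{-1}\,\mathbb E\|x-x'\|_1:\ x\sim m,\ x'\sim m'\big\}.$$
It compares laws of entire images. Since pixel values lie in $[0,1]$, it dominates the mean squared errors of the mean image and of the pixel-wise standard deviation.

In Subsections 3.1 and 3.2 we make the following assumption.

**(E)** The field $(X_v,Y_v)_{v\in\mathbb Z^2}$ takes values in $[0,1]\times[0,1]^n$ and is stationary and ergodic. There is $\kappa<\infty$ such that, for every $L$, the posterior $P_{X_V|Y_V}$ has a density bounded by $\kappa^d$.

The density bound is the usual dequantization of an image with $\kappa$ gray levels. For any stationary ergodic field, replace $X_v$ by an independent uniform point of the interval $[i/\kappa,(i+1)/\kappa]$ containing it. Then (E) holds, and the posterior moves by at most $1/\kappa$. Singular posteriors are therefore covered up to an arbitrarily small error.

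A *convolutional generator* $T$ of radius $r$ applies one fixed measurable $[0,1]$-valued function to the $(2r+1)\times(2r+1)$ window of $(z,y)$ around each pixel. Here $z\sim\lambda$ is a latent image, and the output is $0$ where the window leaves $V$. We set
$$e_L(T)=\mathbb E\,\overline{\mathcal W}\big(T(\cdot,Y_V)_\#\lambda,\ P_{X_V|Y_V}\big),\qquad e_*=\inf_T\ \liminf_{L\to\infty}e_L(T).$$
The infimum runs over all radii. It includes every translation equivariant convolutional network with pixel-wise independent latent noise, and $T$ may be chosen with full knowledge of the model.

### 3.1 Posterior Versus Patch Distribution

Patch distributions alone do not determine the posterior. Suppose that $n=1$ and all $X_v,Y_v$ are independent and uniform. The deterministic reconstruction $x_v=y_{v+(s,0)}$ has exactly the correct joint law on $s\times s$ patches, but its expected distance to the posterior is $1/3$.

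The missing information is entropy. Let $\nu_\ell$ be the law of $(X,Y)$ on an $\ell\times\ell$ square, and put
$$H_L=\mathbb E\,H(P_{X_V|Y_V}),\qquad h=\sup_L H_L/L^2\le\log\kappa .$$

**Theorem 2.** *Assume (E) and let $L_k\to\infty$. Let $m^k$ be random laws on images of side $L_k$, which may depend on $Y$. Given $(m^k,Y)$, draw $u$ from $m^k$. Suppose that*

*(a) for every $\ell$, the law of $(u_B,Y_B)$ on a uniformly chosen $\ell\times\ell$ square $B\subset V$ converges weakly to $\nu_\ell$;*

*(b) $\limsup_k \mathbb E\,H(m^k)/L_k^2\le h$.*

*Then $\limsup_k\mathbb E\,\overline{\mathcal W}(m^k,P_{X_V|Y_V})\le2e_*$.*

The proof is in Appendix B.1. Condition (b) replaces the regularity assumption on the generated posteriors in Hagemann et al. (2024, Theorem 2). Unlike that assumption, it can be verified along the flow.

### 3.2 Patch MMD Flows Versus Convolutional Generators

Let $y=Y_V$ and let $(p,q)$ be an independent copy of $(X_V,Y_V)$. For parameters $\theta=(s,\beta,\sigma,t)$, put
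$$\mathrm{err}_L(\theta)=\mathbb E\,\overline{\mathcal W}(m_t,P_{X_V|Y_V}).$$
We call the flow *consistent* if for every $\varepsilon>0$ there is a single $\theta$ with $\mathrm{err}_L(\theta)\le\varepsilon$ for all large $L$. Our first main result is the following.

**Theorem 3.** *There is a sequence of parameters $\theta_k$, depending only on $n$, with the following properties.*

*(i) For every model satisfying (E),*
$$\limsup_{k\to\infty}\ \limsup_{L\to\infty}\ \mathrm{err}_L(\theta_k)\le2e_* .$$

*(ii) For every model satisfying (E) and every choice of $\theta$,*
$$\liminf_{L\to\infty}\ \mathrm{err}_L(\theta)\ge e_* .$$

*(iii) The factor $2$ in (i) cannot be replaced by a smaller constant.*

*In particular, the flow is consistent if and only if $e_*=0$.*

In practice, (3) is replaced by $J$ Euler steps of size $\tau=t/J\le1$,
$$u^{j+1}=\operatorname{clip}_{[0,1]}\Big(u^j+\tau\tilde b^j+\sqrt2\,\big(W((j+1)\tau)-W(j\tau)\big)\Big),\qquad u^0=u(0), \tag{4}$$
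where $\tilde b^j$ approximates $b(u^j)$. Although $b$ is discontinuous, the step size need not depend on the image size.

**Proposition 4.** *Assume (E) and fix $\theta$. If $\limsup_L d^{-1}\mathbb E\|\tilde b^j-b(u^j)\|_1\le\epsilon$ for all $j<J$, then*
$$\limsup_{L\to\infty}\ d^{-1}\,\mathbb E\|u^J-u(t)\|_1\le C(\epsilon+\tau^{1/4}),$$
*where $C$ depends only on $\theta$, $n$ and $\kappa$.*

If the expectations in (1) are replaced by averages over $N$ independent directions, then $\epsilon\le CN^{-1/2}$, because the averaged terms are bounded. Each direction requires one sorting of $2M$ numbers. Thus, whenever $e_*=0$, any fixed accuracy is reached on all large images with $O(d\log d)$ operations. Theorem 3 and Proposition 4 are proved in Appendix B.2.

### 3.3 Exponential Convergence for Markov Posteriors

We now fix $y$ and $(p,q)$ and drop assumption (E). Let $\mathcal H$ be the reproducing kernel Hilbert space of
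$$k(a,a')=\tfrac12\big(\|a\|+\|a'\|-\|a-a'\|\big).$$
It is a homogeneous Sobolev space, and every smooth function on $\Omega_s$ agrees with one of its elements up to a constant. For $f\in\mathcal H$, define the Markov random field
$$P_f\propto e^{\mathcal E_f}\lambda,\qquad \mathcal E_f(x)=\sum_wf(x_w,y_w).$$
We assume that the posterior is $P=P_{f^*}$ for an unknown $f^*$.

For a law $m$ and $A\subset V$, let $m_A^x$ be the conditional law of the pixels in $A$, given that the others agree with $x$. The *neighborhood* of $v$ is $\{v':\|v'-v\|_\infty<s\}$. Let $V^\circ$ be the set of pixels whose neighborhood lies in $V$. For an integer $R\ge s$ and $\gamma>0$, consider two conditions.

**(DS)** Let $A\subset V^\circ$ be contained in an $R\times R$ square, and let $x,x'$ differ in one pixel. Then $P_A^x$ and $P_A^{x'}$ can be coupled so that the expected number of differing pixels is at most $R/(32s)$.

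**(R)** For each $v\in V^\circ$ there are at least $\gamma d$ pixels $v'\in V^\circ$ such that the restrictions of $y$ to the neighborhoods of $v$ and $v'$ have Euclidean distance at most $(1024\,s^3R^3\beta)^{-2}$.

Condition (DS) is a finite-size condition of Dobrushin–Shlosman type. Under strong spatial mixing the expected number of differing pixels is $O(\log^2R)$, so it holds for large $R$. Condition (R) says that local patterns of the observation recur. By Example 2, it holds for every stationary ergodic observation once $L$ is large.

**Theorem 5.** *Let $\beta\ge\|f^*\|_{\mathcal H}$ and $\sigma=M^{-1/4}$, and assume (DS) and (R). Put $\Delta=\int\mathcal D_K(\mu_{x,y},\nu)\,dP(x)$. Then, for all $t\ge0$,*
$$\frac1d\,\mathrm{KL}(m_t\|P)\le C\big(e^{-t/C}+d^{-1/4}+\Delta\big),$$
*where $C$ depends only on $s,n,\beta,R,\gamma$.*

There is no smallness condition on $\beta$. At the state $x$, the flow is driven by a patch potential $f_x\in\mathcal H$ of norm at most $\beta$, and we know nothing about the mixing of $P_{f_x}$ a priori. The proof in Appendix B.3 shows that the probability of $f_x$ being far from $f^*$ is bounded *linearly* by the entropy dissipation per pixel. On the complementary event, $f_x$ inherits the mixing of the true posterior.

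## 4 Examples

**Example 1 (Unbounded receptive fields).** Suppose that $(X,Y)$ satisfies (E) and has the law of $(\Phi(Z,Y),Y)$. Here $Z$ is an i.i.d. uniform field independent of $Y$, and $\Phi$ is any measurable translation equivariant map. Let $T_r$ be the conditional expectation of $\Phi(Z,Y)_0$ given the window of radius $r$. Using the same $Z$ for both outputs gives
$$\limsup_Le_L(T_r)\le\mathbb E|\Phi(Z,Y)_0-T_r|.$$
The right-hand side tends to zero by martingale convergence. So $e_*=0$: whenever an equivariant posterior sampler exists, the flow is consistent.

**Example 2 (Recurrence).** Let $Y$ be stationary and ergodic. Cover the compact support of its neighborhood law by finitely many open balls that are centered in the support and have half the tolerance in (R) as radius. Each ball has positive probability. By the ergodic theorem, there is $\gamma>0$ such that almost surely (R) holds for all large $L$.

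**Example 3 (Deblurring).** Let the prior be proportional to $\exp\sum_wf_0(x_w)$ with $f_0$ smooth. Given $X$, let the $Y_v$ be independent. At the upper left pixel of a patch $w$, let $Y_v$ have a jointly smooth positive density $\psi(\cdot|X_w)$, for instance that of a blurred value with truncated Gaussian noise. Let the remaining $Y_v$ be uniform, and let the training pair be an independent copy of $(X,Y)$.

The posterior is $P_{f^*}$ with $f^*=f_0+\log\psi$ up to a constant. Hoeffding's inequality on disjoint neighborhoods gives (R) with probability at least $1-Ce^{-d/C}$. If bounded local functions of $X$ have exponentially decaying correlations, uniformly in $L$, then the distribution functions in (1) have variance $O(1/d)$, so $\mathbb E\Delta=O(d^{-1/2})$. If also (DS) holds for all $y$ with one $R$, then Theorem 5 and the trivial bound $\mathrm{KL}(m_t\|P)\le Cd$ give
$$d^{-1}\,\mathbb E\,\mathrm{KL}(m_t\|P_{X|Y})\le Cd^{-1/4}\qquad\text{for all }t\ge C\log d .$$
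Apart from $s$ and a bound on $\|f^*\|_{\mathcal H}$, the flow uses no knowledge of $f_0$ or $\psi$.

## 5 Conclusion

Noisy conditional MMD flows on patches can sample posteriors of large images from one training pair, in a time that does not grow with the image. The inductive bias of patch matching is exactly that of convolutional generators, in the sense that both approximate the same posteriors. Under spatial mixing of the true posterior, the convergence is exponential. It remains open whether the term $d^{-1/4}$ in Theorem 5 can be improved to $d^{-1/2}$.

**Limitations.** We do not treat the noiseless flow or its approximation by neural networks. All errors are normalized per pixel. The index $k$ needed for a given accuracy in Theorem 3 depends on the model, and our constants grow very quickly with $s$ and $\beta$. Theorem 5 is stated in continuous time. Stationarity is reasonable for textures and material microstructures, but much less so for faces or tomography data.

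## A Supplement to Section 2

In this section, constants depend only on $s$ and $\beta$. We write $m_A$ for the marginal of $m$ on $A$ and put
$$\mathcal K_A(m\|\mu)=\int\mathrm{KL}(m_A^x\|\mu_A^x)\,dm(x).$$
By the chain rule, $\mathcal K_A$ increases with $A$. For every partition $\mathcal B$ of $V$, superadditivity and Han's inequality (Boucheron et al., 2013, Chapter 4) give
$$\sum_{B\in\mathcal B}H(m_B)\le H(m)\le\sum_{B\in\mathcal B}\mathcal K_B(m\|\lambda). \tag{5}$$

The Fisher information is $I(m\|\pi)=\sum_vI_v(m\|\pi)$, where $I_v(m\|\pi)=4\int|\partial_v\sqrt{dm/d\pi}|^2d\pi$. The process (3) is the $\pi$-symmetric diffusion with Dirichlet form $\int|\nabla g|^2d\pi$ on $H^1((0,1)^V)$, see Fukushima et al. (2011, Section 6.3). Since $dm_0/d\pi$ is bounded above and away from zero, so is $dm_t/d\pi$, and
$$\tfrac{d}{dt}\mathrm{KL}(m_t\|\pi)=-I(m_t\|\pi). \tag{6}$$

The feature map $\varphi(a)=k(a,\cdot)\in\mathcal H$ satisfies $\|\varphi(a)-\varphi(a')\|^2=\|a-a'\|$. Hence every $f\in\mathcal H$ is $\frac12$-Hölder with constant $\|f\|$. Put
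$$S(x)=M\int\varphi\,d(\mu_{x,y}-\nu),\qquad\Lambda=M\sigma,\qquad\Psi(S)=\beta\sqrt{\|S\|^2+\Lambda^2}.$$
Then $\|S(x)\|=M\mathcal D_K(\mu_{x,y},\nu)$ and $U=\Psi\circ S$. Moreover, $\mathcal E_f(x)-\langle f,S(x)\rangle$ does not depend on $x$. The potential driving the flow is
$$f_x=-\nabla\Psi(S(x))=-\frac{\beta S(x)}{\sqrt{\|S(x)\|^2+\Lambda^2}},\qquad\|f_x\|\le\beta .$$

The function $\Psi$ is convex and $\beta$-Lipschitz, and its gradient is $\beta/\Lambda$-Lipschitz. If $x,x'$ differ in at most $j$ pixels, then $\|S(x)-S(x')\|\le s^{5/2}j$. Therefore
$$|U(x)-U(x')|\le Cj,\qquad\|f_x-f_{x'}\|\le Cj/\Lambda, \tag{7}$$
$$0\le U(x')-U(x)+\mathcal E_{f_x}(x')-\mathcal E_{f_x}(x)\le Cj^2/\Lambda. \tag{8}$$

The uniform law on a unit cube satisfies the logarithmic Sobolev inequality $\mathrm{KL}\le I$. Perturbing the log-density by a function of oscillation $c$ multiplies the constant by at most $e^c$ (the Holley–Stroock lemma, see Bakry et al., 2014, Chapter 5). With (7), this gives
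$$\mathcal K_A(m\|\pi)\le e^{C|A|}\sum_{v\in A}I_v(m\|\pi). \tag{9}$$

For $1\le\ell\le L$, let $\mathcal B_\ell$ be the partition that cuts $V^\circ$ along a grid of mesh $\ell$ and cuts $V\setminus V^\circ$ into single pixels. All but $Cd/\ell$ patches lie in a single cell.

**Lemma 6.** *For all laws $m,P$ with finite $H$,*
$$\mathcal F(m)-\mathcal F(P)+\sum_{B\in\mathcal B_\ell}\int\mathrm{KL}(P_B\|\pi_B^x)\,dm(x)\le\sum_{B\in\mathcal B_\ell}\mathcal K_B(m\|\pi)+Cd\Big(\frac1\ell+\frac{\ell^2}\Lambda\Big).$$

*Proof.* Given $x$ and $x'$, let $x^B$ equal $x'$ on $B$ and $x$ elsewhere. A patch inside one cell contributes equally to $\sum_B[\mathcal E_{f_x}(x^B)-\mathcal E_{f_x}(x)]$ and to $\mathcal E_{f_x}(x')-\mathcal E_{f_x}(x)$. Every other patch contributes at most $C$ in absolute value to either expression. We apply the upper bound in (8) to $(x,x^B)$ and the lower bound to $(x,x')$. Since $\sum_B|B|^2\le d\ell^2$, we get
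$$\sum_B\big[U(x^B)-U(x)\big]\le U(x')-U(x)+Cd\Big(\frac1\ell+\frac{\ell^2}\Lambda\Big). \tag{10}$$
Now let $x\sim m$ and $x'\sim P$ be independent. The normalizing constant of $\pi_B^x$ cancels in the difference
$$\mathcal K_B(m\|\pi)-\int\mathrm{KL}(P_B\|\pi_B^x)\,dm=\mathcal K_B(m\|\lambda)-H(P_B)+\mathbb E\big[U(x)-U(x^B)\big].$$
Summing over $B$ and using (5) and (10) proves the claim. $\square$

**Proof of Proposition 1.** Lemma 6 with $P=\pi$, together with (9), gives
$$\mathrm{KL}(m\|\pi)\le e^{C\ell^2}I(m\|\pi)+Cd\,(1/\ell+\ell^2/\Lambda).$$
By (7), $\mathrm{KL}(m_0\|\pi)\le Cd$. Hence (6) and Grönwall's lemma yield
$$\mathrm{KL}(m_t\|\pi)\le Cd\,\big(\exp(-te^{-C\ell^2})+1/\ell+\ell^2/\Lambda\big).$$
Take $\ell=\lfloor\min\{(\log t/(2C))^{1/2},\Lambda^{1/3}\}\rfloor\le L$. If this number is zero, the claim follows from $\mathrm{KL}(m_t\|\pi)\le Cd$. $\square$

## B Supplement to Section 3

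### B.1 Proof of Theorem 2

By (5) and convexity, $H_L\ge\lfloor L/\ell\rfloor^2H_\ell$. Hence $H_\ell/\ell^2\to h$. Fix a generator $T$ of radius $r$. We show that (a) and (b) imply
$$\limsup_k\mathbb E\,\overline{\mathcal W}\big(m^k,T(\cdot,Y_V)_\#\lambda\big)\le\liminf_\ell e_\ell(T). \tag{11}$$
The true posteriors also satisfy (a) and (b). So the theorem follows from (11), the triangle inequality and the infimum over $T$. Fix $\ell\ge2$.

1\. *Convergence on bounded functions.* Let $\bar m^k$ be the law in (a). Its second marginal is $P_{Y_B}$. The $\ell\times\ell$ squares in $V$ split into $\ell^2$ shifted grids, each consisting of disjoint squares. By convexity and (5),
$$\mathrm{KL}(\bar m^k\|\lambda\otimes P_{Y_B})\le\frac{\ell^2}{(L_k-\ell+1)^2}\,\mathbb E\,H(m^k).$$
This is bounded for large $k$ by (b), so the densities are uniformly integrable. By (a) and Lusin's theorem, $\int g\,d\bar m^k\to\int g\,d\nu_\ell$ for every bounded measurable $g$. Thus, for a uniformly chosen grid $\mathcal G$,
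$$\mathbb E\,\frac1d\sum_{B\in\mathcal G}g(u_B,Y_B)\to\frac1{\ell^2}\int g\,d\nu_\ell. \tag{12}$$

2\. *A randomized inverse of $T$ on one square.* Let $\rho_0(x|y)$ be the posterior density on an $\ell\times\ell$ square, and put $\rho=(1-1/\ell)\rho_0+1/\ell$. Couple $x\sim\rho_0(\cdot|y)$ and $z\sim\lambda$ so that $(x,T(z,y))$ is optimal for $\overline{\mathcal W}$. This can be done measurably in $y$, by Villani (2009, Corollary 5.22) and gluing.

Mix this coupling with $\lambda\otimes\lambda$, using the weights $1-1/\ell$ and $1/\ell$. Let $\Gamma(dz|x,y)$ be the resulting conditional law of $z$. The kernel $\Gamma$ maps $\rho(\cdot|y)$ to $\lambda$. The functions $\log\rho$ and $c(x,y)=\int\|x-T(z,y)\|_1\,\Gamma(dz|x,y)$ are bounded. Since $\rho\ge(1-1/\ell)\rho_0$,
$$\int c\,d\nu_\ell\le\ell^2\big(e_\ell(T)+2/\ell\big),\qquad\int\log\rho\,d\nu_\ell\ge H_\ell-1. \tag{13}$$

3\. *The recovered latent image is almost uniform.* Condition on $m^k$, $Y$ and $\mathcal G$. Given $u\sim m^k$, draw $z'_B\sim\Gamma(\cdot|u_B,Y_B)$ independently for $B\in\mathcal G$. Draw the remaining pixels of $z'$, at most $4\ell L_k$ in number, independently and uniformly. If $u$ had the density $\prod_B\rho(x_B|Y_B)$, then $z'$ would be uniform. So the data processing inequality gives
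$$H(\mathrm{Law}(z'))\le\Theta:=H(m^k)-\sum_{B\in\mathcal G}\int\log\rho(x_B|Y_B)\,dm^k(x).$$
By the inequality of Marton (1986), see Boucheron et al. (2013, Chapter 8), we can couple $z'$ with $z\sim\lambda$ so that the expected fraction of differing pixels is at most $\sqrt{\Theta/(2d)}$.

Each latent pixel affects at most $(2r+1)^2$ outputs of $T$. Moreover, $T$ on $V$ and $T$ on $B$ agree at all but $4r\ell$ pixels of $B$. Therefore
$$\overline{\mathcal W}\big(m^k,T(\cdot,Y_V)_\#\lambda\big)\le\frac1d\sum_{B\in\mathcal G}\int c(x_B,Y_B)\,dm^k+\frac{4r}\ell+\frac{4\ell}{L_k}+(2r+1)^2\sqrt{\frac\Theta{2d}}.$$
We take expectations and use Jensen's inequality, (b), (12) and (13). The left-hand side of (11) is then at most
$$e_\ell(T)+\frac{4r+2}\ell+(2r+1)^2\sqrt{h-\frac{H_\ell}{\ell^2}+\frac1{\ell^2}}.$$
The lower limit as $\ell\to\infty$ gives (11). $\square$

### B.2 Supplement to Subsection 3.2

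Let $(X',Y)$ be any stationary ergodic field with patch law $\nu'$. For each direction $\xi$, the ergodic theorem and the Glivenko–Cantelli argument show that the empirical distribution functions in (1) converge uniformly. Dominated convergence then gives, as $L\to\infty$,
$$\mathbb E\,\mathcal D_K(\mu_{X',Y},\nu')\to0,\qquad\mathbb E\sup_a\Big\|\int\operatorname{sgn}(a-a')\,d(\mu_{X',Y}-\nu')(a')\Big\|\to0. \tag{14}$$

**Proof of Proposition 4.** Constants depend only on $\theta,n,\kappa$. Fix $\eta\in\{1/2,1/4,\dots\}$ and put
$$A_\eta(\mu)=\sup_a\int\frac{d\mu(a')}{\max\{\|a-a'\|,\eta\}}.$$

1\. *Stability of the drift.* For all $a,a'$,
$$\|\operatorname{sgn}(a)-\operatorname{sgn}(a')\|\le\frac{2(\|a-a'\|+\eta)}{\max\{\|a\|,\eta\}}.$$
We insert this into (2) and sum over pairs of patches. The prefactor in (2) is Lipschitz with respect to $d^{-1}\|\cdot\|_1$, because $\mathcal D_K^2(\mu_{x,y},\nu)$ is. We obtain
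$$d^{-1}\|b(x)-b(x')\|_1\le C\big(1+A_\eta(\mu_{x,y})+A_\eta(\nu)\big)\big(d^{-1}\|x-x'\|_1+\eta\big). \tag{15}$$

2\. *Patches do not concentrate.* The Skorokhod reflection map on $[0,1]$ is Lipschitz in the supremum norm on càdlàg paths, with an absolute constant (Kruk et al., 2007). Fix $t'\le t$ and $r\in\{\eta,2\eta,\dots,1\}$. Let $\hat u$ be the value at time $t'$ of the process obtained by switching off the drift at time $\max\{t'-r,0\}$. Then $\|u(t')-\hat u\|_\infty\le Cr$.

If $t'\ge r$, then given the past up to time $t'-r$, the pixels of $\hat u$ are independent with densities at most $Cr^{-1/2}$. If $t'<r$, they are independent and uniform. Divide $[0,1]^4$ into cubes of side $r$, and consider the fraction of patches of $\hat u$ whose upper left $2\times2$ pixels lie in a given cube. Its (conditional) mean is at most $Cr^2$, and its (conditional) variance is at most $C/M$. The patches of $(u(t'),y)$ in any ball of radius $r$ correspond to at most $C$ cubes. Hence every such ball has $\mu_{u(t'),y}$-mass at most $Cr^2+\zeta_r$, where $\zeta_r\ge0$ does not depend on the ball and $\mathbb E\zeta_r\to0$ uniformly in $t'$.

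The same holds for $\nu$, by the ergodic theorem and the density bound in (E). Finally,
$$\max\{\|a\|,\eta\}^{-1}\le1+\sum_r2r^{-1}1_{\|a\|\le r}.$$
It follows that $A_\eta(\mu_{u(t'),y})+A_\eta(\nu)\le C+\zeta$, where $C$ is independent of $\eta$, $\zeta\ge0$, and $\mathbb E\zeta\to0$ uniformly in $t'$.

3\. *Grönwall's lemma.* The piecewise constant interpolation $\tilde u$ of (4) is the Skorokhod reflection of its piecewise constant input. Put
$$e(t')=d^{-1}\sum_v\mathbb E\sup_{[0,t']}|u_v-\tilde u_v|.$$
By fourth moments, the largest oscillation of $W_v$ over one time step has mean at most $C\tau^{1/4}$. The Lipschitz property of the reflection, (15) and Step 2 now give
$$e(t')\le C(\epsilon+\tau^{1/4}+\eta)+o(1)+C\int_0^{t'}e,$$
where $o(1)\to0$ as $L\to\infty$. We apply Grönwall's lemma, let $L\to\infty$, and then let $\eta\to0$. $\square$

**Lemma 7.** *Assume (E). For every $\theta$ and $\varepsilon>0$ there is a convolutional generator $T$ with*
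$$\limsup_L\mathbb E\,\overline{\mathcal W}\big(m_t,T(\cdot,Y_V)_\#\lambda\big)\le\varepsilon.$$

*Proof.* Extend $u(0)$ and $W$ to i.i.d. fields and run (4) on all of $\mathbb Z^2$. Define $\tilde b^j$ by formula (2), with $\nu$ replaced by $\nu_s$ and $\mu_{x,y}$ replaced by the law of one patch of $(u^j,Y)$. These two measures are deterministic. So $u^J_v$ is a fixed function of $Y$, $u^0$ and the Gaussian increments within distance $Js$ of $v$. The $J+1$ random numbers used at a pixel can be generated from one uniform variable. Hence, apart from $O(L)$ boundary pixels, $u^J$ is the output of a convolutional generator.

Each field $(u^j,Y)$ is a factor of the product of an ergodic field and an i.i.d. field, so it is ergodic. By (14), $d^{-1}\mathbb E\|\tilde b^j_V-b(u^j_V)\|_1\to0$. Proposition 4 applies with $\epsilon=0$, and it remains to choose $\tau$ small. $\square$

**Proof of Theorem 3.** For $k\ge2$ let $s_k=k$. By compactness, choose $\beta_k\ge1$ such that any two laws on $\Omega_k$ with $\mathcal D_K\le k/\beta_k$ have Wasserstein-1 distance at most $1/k$. Let $\sigma_k=1/(k\beta_k)$. With the constant of Proposition 1, choose $t_k\ge2$ such that $C(s_k,\beta_k)(\log t_k)^{-1/2}\le1/k$.

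(i) By (14), every sufficiently large $L_k\ge k^2$ satisfies
$$C(s_k,\beta_k)(M\sigma_k)^{-1/3}\le1/k,\qquad\beta_k\,\mathbb E\,\mathcal D_K(\mu_{X,Y},\nu_k)\le1/k.$$
Take any such sequence, and let $m^k$ be the law $m_{t_k}$ for the side length $L_k$ and parameters $\theta_k$. The true posterior satisfies
$$\mathbb E\,\mathcal F(P_{X_V|Y_V})\le H_{L_k}+\beta_kM\big(\mathbb E\,\mathcal D_K(\mu_{X,Y},\nu)+\sigma_k\big)\le d(h+3/k).$$
Since $\pi$ minimizes $\mathcal F$, Proposition 1 gives
$$\mathbb E\,H(m^k)+\beta_kM\,\mathbb E\,\mathcal D_K(\mu_{u,Y},\nu)\le\mathbb E\,\mathcal F(m^k)\le d(h+5/k).$$
Both terms on the left are nonnegative, so condition (b) of Theorem 2 holds. By convexity and $M\ge d/4$, we also get
$$\mathcal D_K(\mathbb E\mu_{u,Y},\nu_k)\le(4h+21)/\beta_k.$$
For $k\ge4h+21$, these two laws therefore have Wasserstein-1 distance at most $1/k$. The same holds for their marginals on the upper left $\ell\times\ell$ corner. These corners make up all but a fraction $O(k/L_k)$ of the $\ell\times\ell$ squares in $V$, so condition (a) holds as well.

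Theorem 2 gives $\limsup_k\mathrm{err}_{L_k}(\theta_k)\le2e_*$. We may choose $L_k$ so that $\mathrm{err}_{L_k}(\theta_k)\ge\limsup_L\mathrm{err}_L(\theta_k)-1/k$. This proves (i).

(ii) With $T$ from Lemma 7, the triangle inequality gives
$$\liminf_L\mathrm{err}_L(\theta)\ge\liminf_Le_L(T)-\varepsilon\ge e_*-\varepsilon.$$

(iii) Let $Y\equiv0$, $j\ge2$ and $\kappa=j^2$. Let $X^0$ be the indicator of every $j$-th column, with a uniformly random offset, and let $X$ be its dequantization. Then (E) holds and $|X_v-X_v^0|\le j^{-2}$. The generator $T\equiv0$ shows that $e_*\le j^{-1}+j^{-2}$.

Let $T$ be any generator, with mean output $\alpha$. Away from the boundary, its output is stationary and finitely dependent. By the law of large numbers, its normalized $\ell^1$ distance to each of the $j$ column patterns tends to $j^{-1}+(1-2/j)\alpha$. Hence
$$\liminf_Le_L(T)\ge j^{-1}+(1-2/j)\alpha-j^{-2}.$$
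We verified condition (a) above for all sufficiently large $L_k$. So the mean gray value of the flow tends to $\mathbb EX_0\ge j^{-1}-j^{-2}$ as $L\to\infty$ and then $k\to\infty$. Approximating the flow by generators as in Lemma 7, we obtain
$$\liminf_k\ \liminf_L\ \mathrm{err}_L(\theta_k)\ge2j^{-1}-4j^{-2}.$$
Letting $j\to\infty$ excludes every factor smaller than $2$. $\square$

### B.3 Supplement to Subsection 3.3

In this subsection, constants depend only on $s,n,\beta,R,\gamma$. Let $\operatorname{osc}_vg$ be the supremum of $|g(x)-g(x')|$ over images that differ only at $v$. For $f\in\mathcal H$, put
$$[f]=\max_{v\in V^\circ}\operatorname{osc}_v\mathcal E_f,\qquad\eta=\frac1{128\,sR^3}.$$
We write $P^x_{f,A}$ for $(P_f)_A^x$. The first lemma shows that potentials near $f^*$ admit an approximate factorization of entropy.

**Lemma 8.** *Assume (DS). Let $\|f\|\le\beta$ and $[f-f^*]\le2\eta$. Let $A\subset V^\circ$ and $\mu=P_{f,A}^{\bar x}$ for some $\bar x$. Then every law $m$ on $[0,1]^A$ satisfies*
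$$\mathrm{KL}(m\|\mu)\le C\sum_Q\mathcal K_{Q\cap A}(m\|\mu),$$
*where $Q$ runs over the $R\times R$ squares of $\mathbb Z^2$ that meet $A$.*

*Proof.* 1. *Perturbation of (DS).* If $A'\subset V^\circ$ has at most $R^2$ pixels, then $P^x_{f,A'}$ and $P^x_{A'}$ have total variation distance at most $2\eta R^2$. By gluing couplings, $P_f$ satisfies (DS) with the bound $R/(32s)+4\eta R^4=R/(16s)$.

2\. *Weighted comparison.* Fix $v\in A$. Put $\omega_{v'}=e^{-\epsilon\|v'-v\|_\infty}$, where $e^{\epsilon(R+s)}=3/2$, and
$$\omega_Q=\max_{v'\in Q}\omega_{v'},\qquad|g|_\omega=\max_{v'\in A}\frac{\operatorname{osc}_{v'}g}{\omega_{v'}}.$$
Let $\Pi_Q$ integrate out the pixels in $Q\cap A$ under their conditional law with respect to $\mu$. Let $\Pi$ be the average of the $\Pi_Q$ over the $N$ squares that meet $A$.

Fix $v'\in A$. For the $R^2$ squares containing $v'$, we have $\operatorname{osc}_{v'}\Pi_Qg=0$. At most $8sR$ other squares meet the neighborhood of $v'$, and for these Step 1 gives
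$$\operatorname{osc}_{v'}\Pi_Qg\le\Big(1+\frac32\cdot\frac R{16s}\Big)\omega_{v'}|g|_\omega.$$
For the remaining squares, $\operatorname{osc}_{v'}\Pi_Qg\le\omega_{v'}|g|_\omega$. Hence $|\Pi g|_\omega\le(1-R^2/(4N))|g|_\omega$, and $\Pi^jg$ converges uniformly to $\int g\,d\mu$.

Write $\mathcal K_{Q\cap A}=\mathcal K_{Q\cap A}(m\|\mu)$. By Pinsker's inequality,
$$\Big|\int(g-\Pi_Qg)\,dm\Big|\le R^2\omega_Q|g|_\omega\,\mathcal K_{Q\cap A}^{1/2}.$$
We apply this to $\Pi^jg$, average over $Q$ and sum over $j\ge0$. Since $\sum_Q\omega_Q\le C$, the Cauchy–Schwarz inequality yields
$$\Big|\int g\,d(m-\mu)\Big|^2\le C|g|_\omega^2\sum_Q\omega_Q\mathcal K_{Q\cap A}. \tag{16}$$

3\. *One-pixel marginals.* The density $\rho(\xi|x)$ of $\mu_v^x$ lies in $[1/C,C]$ and depends only on the neighborhood of $v$. Put $\bar\rho(\xi)=\int\rho(\xi|x)\,dm(x)$. Applying (16) to $g=\rho(\xi|\cdot)$ gives
$$\|\bar\rho-\mu_v\|_\infty^2\le C\sum_Q\omega_Q\mathcal K_{Q\cap A}.$$
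By convexity, $\mathrm{KL}(m_v\|\bar\rho)\le\mathcal K_{\{v\}}(m\|\mu)\le\mathcal K_{Q\cap A}$ for any $Q\ni v$. Moreover,
$$\mathrm{KL}(m_v\|\mu_v)=\mathrm{KL}(m_v\|\bar\rho)+\int\log\frac{\bar\rho}{\mu_v}\,d(m_v-\bar\rho)+\mathrm{KL}(\bar\rho\|\mu_v).$$
By Pinsker's inequality and the density bounds, the right-hand side is at most $C\,\mathrm{KL}(m_v\|\bar\rho)+C\|\bar\rho-\mu_v\|_\infty^2$. Therefore
$$\mathrm{KL}(m_v\|\mu_v)\le C\sum_Q\omega_Q\mathcal K_{Q\cap A}. \tag{17}$$

4\. *Chain rule.* Enumerate $A=\{v_1,v_2,\dots\}$ and put $A_i=\{v_i,v_{i+1},\dots\}$. Apply (17) at $v_i$ to the laws $m^x_{A_i}$ and $\mu^x_{A_i}$, and integrate with respect to $m$. The left-hand sides add up to $\mathrm{KL}(m\|\mu)$. On the right, $\mathcal K_{Q\cap A_i}\le\mathcal K_{Q\cap A}$, and for fixed $Q$ the weights $\omega_Q$ have a bounded sum over the centers $v_i$. $\square$

The second lemma shows that a potential far from $f^*$ is visible on a positive fraction of the image.

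**Lemma 9.** *Assume (R). There are constants $c_1>0$ and $\ell_1$ such that, if $\|f\|\le\beta$, $[f-f^*]\ge\eta$ and $\ell_1\le\ell\le L$, then*
$$\sum_{B\in\mathcal B_\ell}\mathrm{KL}(P_B\|P^x_{f,B})\ge c_1d\qquad\text{for all }x.$$

*Proof.* Put $g=f-f^*$. This function is $\frac12$-Hölder with constant $2\beta$. For pixels $v,v'$ as in (R),
$$|\operatorname{osc}_v\mathcal E_g-\operatorname{osc}_{v'}\mathcal E_g|\le\frac{4s^2\beta}{1024\,s^3R^3\beta}=\frac\eta2.$$
So at least $\gamma d$ pixels $v\in V^\circ$ satisfy $\operatorname{osc}_v\mathcal E_g\ge\eta/2$.

Fix such a pixel. Write $\sum_{w\ni v}g(a_w)=G(\xi,\zeta)$, where $\xi=x_v$ and $\zeta$ collects the other pixels of the neighborhood. By Hölder continuity, there are intervals $J,J'$ and a cube $Z$, all of side at least $1/C$, such that
$$G(\xi,\zeta)-G(\xi',\zeta)\ge\eta/4\qquad\text{for }\xi\in J,\ \xi'\in J',\ \zeta\in Z.$$
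Given $\zeta$, the logarithmic ratio of the conditional densities of $P_f$ and $P$ at $v$ equals $G(\cdot,\zeta)$ up to a constant. For $\zeta\in Z$, it is therefore at least $\eta/8$ on all of $J$ or at most $-\eta/8$ on all of $J'$. The conditional densities at $v$, and the density of $\zeta$ under $P$, are bounded below by $1/C$. So Pinsker's inequality gives $\mathcal K_{\{v\}}(P\|P_f)\ge1/C$.

If $\ell_1$ is large enough, at least $\gamma d/2$ of these pixels have their neighborhood inside one cell. Among them, choose a set $A$ of at least $\gamma d/(8s^2)$ pixels, no two of which share a patch. Under both $P_B$ and $P^x_{f,B}$, the pixels of $A\cap B$ are independent given $B\setminus A$. The chain rule gives
$$\mathrm{KL}(P_B\|P^x_{f,B})\ge\sum_{v\in A\cap B}\mathcal K_{\{v\}}(P\|P_f),$$
and we sum over $B$. $\square$

**Proof of Theorem 5.** Here $\Lambda=M^{3/4}$.

1\. *The free energy controls the posterior error.* Since $\|f^*\|\le\beta$, the function $\tilde U=U+\langle f^*,S\rangle$ satisfies $0\le\tilde U\le2U$. For every $m$,
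$$\mathcal F(m)-\mathcal F(P)=\mathrm{KL}(m\|P)+\int\tilde U\,d(m-P)\ge\mathrm{KL}(m\|P)-2\beta d(\Delta+\sigma). \tag{18}$$
As $\mathcal F(P)\ge\mathcal F(\pi)$, it suffices to show that $\mathrm{KL}(m_t\|\pi)\le Cd(e^{-t/C}+d^{-1/4}+\Delta)$. We know that $\mathrm{KL}(m_t\|\pi)\le Cd$, so we may assume that $\Delta$ and $1/d$ are smaller than any fixed constant. By (6) and Grönwall's lemma, it is then enough to prove
$$\mathrm{KL}(m\|\pi)\le C\big(I(m\|\pi)+d^{3/4}\big)\qquad\text{for }m=m_t. \tag{19}$$

2\. *A wrong potential forces dissipation.* Let $m'$ be a law with bounded density that is concentrated on $\{x:[f_x-f^*]\ge\eta\}$. By (8), the logarithmic ratio of the densities of $\pi_B^x$ and $P^x_{f_x,B}$ is bounded by $C|B|^2/\Lambda$. Combining Lemma 6, Lemma 9, (9) and (18), we get for $\ell_1\le\ell\le L$ that
$$c_1d-2\beta d(\Delta+\sigma)\le e^{C\ell^2}I(m'\|\pi)+Cd\,(1/\ell+\ell^2/\Lambda).$$
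Fix $\ell\ge\ell_1$ with $C/\ell\le c_1/4$. Since $\Delta$ and $1/d$ are small, there is a constant $c_2>0$ with
$$I(m'\|\pi)\ge c_2d. \tag{20}$$

3\. *Localization.* Define the cutoff function
$$\chi(x)=\min\big\{1,\ ([f_x-f^*]/\eta-1)_+\big\}.$$
As functions of one pixel, $S(x)(a)$ is $C$-Lipschitz and $\|S(x)\|^2$ is $CM$-Lipschitz. Also $|S(x)(a)|\le C\|S(x)\|$ for $a\in\Omega_s$. Hence $f_x(a)$ is Lipschitz in each pixel with constant $C(1/\Lambda+M/\Lambda^2)\le Cd^{-1/2}$, uniformly in $a\in\Omega_s$. It follows that $|\nabla\chi|^2\le C$ almost everywhere.

Let $\alpha=\int\chi^2dm$. If $\alpha>0$, then $m'=\chi^2m/\alpha$ satisfies $I(m'\|\pi)\le(2I(m\|\pi)+C)/\alpha$ by the product rule. Together with (20), this gives
$$m\big([f_x-f^*]>2\eta\big)\le\alpha\le\frac Cd\big(I(m\|\pi)+1\big). \tag{21}$$

4\. *Large cells.* Now let $\ell=\lfloor M^{1/4}\rfloor$. Fix a cell $B\subset V^\circ$ of $\mathcal B_\ell$ and the pixels of $x$ outside $B$. Put $m'=m_B^x$ and $\pi'=\pi_B^x$.

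Suppose first that some completion $\bar x$ of these pixels satisfies $[f_{\bar x}-f^*]\le2\eta$, and put $\mu=P^x_{f_{\bar x},B}$. By (7) and (8), for every $A\subset B$ the conditional densities of $\pi'$ and $\mu$ on $A$ have a logarithmic ratio bounded by $C|A|\ell^2/\Lambda$. We use this for $A=B$, apply Lemma 8, and use it again for $A=Q\cap B$. Each pixel lies in $R^2$ squares $Q$, so the Holley–Stroock bound behind (9) gives
$$\mathrm{KL}(m'\|\pi')\le C\sum_Q\mathcal K_{Q\cap B}(m'\|\pi')+C|B|\frac{\ell^2}\Lambda\le C\,I(m'\|\pi')+C|B|\frac{\ell^2}\Lambda.$$

If there is no such completion, we use (7), then (5) for single pixels, and then the Holley–Stroock bound. This gives
$$\mathrm{KL}(m'\|\pi')\le H(m')+C|B|\le\sum_{v\in B}\mathcal K_{\{v\}}(m'\|\pi')+C|B|\le C\,I(m'\|\pi')+C|B|.$$
This second case has probability at most $m([f_x-f^*]>2\eta)$.

We integrate over the outer pixels and sum over the cells, using (9) for the single pixels outside $V^\circ$. With (21), we obtain
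$$\sum_{B\in\mathcal B_\ell}\mathcal K_B(m\|\pi)\le C\big(I(m\|\pi)+d\ell^2/\Lambda+1\big).$$
Both $1/\ell$ and $\ell^2/\Lambda$ are at most $Cd^{-1/4}$. So Lemma 6, with $\pi$ in place of $P$, proves (19). $\square$
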